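\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\begin{document}

\title{Robustly dense singularities for weakly coupled systems\\ of eikonal equations in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a smooth bounded planar domain, the solution of an eikonal equation with smooth positive coefficients and zero boundary values is smooth outside a closed set of finite length. We show that this fails, in a stable way, for the system of two weakly coupled eikonal equations that describes path planning with random breakdowns. Take any smooth positive speeds, switching rates and running costs for which waiting is never optimal. A uniformly small change of the costs in a thin boundary layer makes the singular sets of both value functions dense outside that layer, with infinite length in every disc. This persists under all $C^2$-small perturbations of the coefficients, so it occurs for polynomial costs. Without the assumption on waiting, the same conclusion holds in a band near the boundary. We also prove that, away from waiting points, the value functions are semiconcave and their gradients are in $SBV$.
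\end{abstract}

\section{Introduction}
A vehicle that plans its route by dynamic programming computes a value function and heads in its direction of steepest descent. The structure of this feedback rule, and the benefit to be expected from high-order numerical methods, depend on the regularity of the value function. For a single eikonal equation with smooth positive coefficients and zero boundary values, the theory is complete. The solution is smooth outside the cut locus of the boundary. This set is closed and rectifiable \cite{MM}, and it has finite codimension-one measure by the theorems of Itoh and Tanaka \cite{IT} and Li and Nirenberg \cite{LN}. Larger singular sets are known for rough data, such as $C^{1,1}$ boundaries \cite{MM,San} and typical convex surfaces \cite{Zam}.

If the vehicle can break down at random, the eikonal equation is replaced by a weakly coupled system \cite{GV}. Viscosity solutions of such systems were developed in \cite{EL,IK}, and degenerate couplings were treated in \cite{CL,CLLN,DZ}. For the breakdown model, Chiri, Czuprynski and Zikatanov \cite{CCZ} proved a comparison principle and proposed a finite element scheme. A version on networks is studied in \cite{HCCZ}. Less is known about regularity. Semiconcavity has been proved for classes of evolutionary systems \cite{JWY}, but we know of no result deciding whether the value functions of \cite{GV,CCZ} are piecewise smooth. One might expect that they are, since the coupling involves no derivatives.

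In this paper we show that they need not be. We work in an arbitrary smooth bounded planar domain, with zero boundary values and arbitrary smooth positive speeds and rates. We prove that partial regularity fails for a set of running costs that is open in $C^2$ and dense in $C^0$. If waiting is never optimal, the singularities can be made dense in the whole domain except for a boundary layer as thin as we wish. The optimal heading is then discontinuous in every disc outside that layer. The Hamiltonians are convex, the Aubry set is empty, and the coupling can be arbitrarily weak.

The cause is an exchange of singularities between the two modes. Where a singular curve of one value function turns around relative to the optimal paths of the other mode, it focuses these paths and creates a new singular curve. If the two modes travel in opposite directions, this can repeat indefinitely in a bounded region.

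Several ingredients have earlier sources. The exchange is a nonlinear analogue of the branching of singularities at multiple characteristics of linear hyperbolic problems \cite{Han,KR}. Its stability comes from contractions with overlapping images \cite{Hut}, as in the blenders of Bonatti and D\'iaz \cite{BD}. We use the generalized characteristics of Dafermos \cite{Daf} and standard arguments on semiconcave functions \cite{CS}. Our $SBV$ result follows the scheme of Ambrosio and De Lellis \cite{AD}, with a source measure as in \cite{BC}.

Section II describes the model. In Section III we state the results and study optimal paths and singular curves. Section IV analyzes the exchange of singularities in a normal form, and Section V realizes this normal form by a choice of costs. Section VI lists some remaining questions.

\section{The model}
Let $\Omega\subset\mathbb R^2$ be a bounded domain with $C^\infty$ boundary, and let $d(x)=\operatorname{dist}(x,\partial\Omega)$. Throughout, $\{i,j\}=\{1,2\}$. A vehicle in mode $i$ moves with speed $f_i$, pays the running cost $K_i$, and switches to mode $j$ at rate $\phi_i$. The least expected costs of reaching the boundary solve
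\begin{equation}\label{sys}
\begin{cases}
f_i|\nabla u_i|+\phi_i(u_i-u_j)=K_i, & x\in\Omega,\\
u_i=0, & x\in\partial\Omega,
\end{cases}\qquad i=1,2.
\end{equation}
The system of \cite{GV,CCZ} takes this form when the goal and the depot are both $\partial\Omega$ and the repair cost $R$ is constant. It suffices to subtract $R$ from $u_2$ and to include the repair terms in $K_1$.

All coefficients are assumed positive and of class $C^2$ on $\overline\Omega$. With $a_i=\phi_i/f_i$ and $k_i=K_i/f_i$, the equations become
\begin{equation}\label{norm}
|\nabla u_i|=n_i,\qquad n_i:=k_i+a_i(u_j-u_i).
\end{equation}
The pair $(0,0)$ is a strict subsolution, and $(\bar kd,\bar kd)$ is a supersolution for $\bar k=\max_i\|k_i\|_\infty$. The comparison principle \cite{CL,CLLN,CCZ} and Perron's method \cite{IK} give a unique viscosity solution $u$, with $0\le u_i\le\bar kd$. It is Lipschitz continuous by \eqref{norm}. By compactness and uniqueness, it depends continuously on the coefficients in the uniform norm.

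We always have $n_i\ge0$. Equality means that $u_i=u_j+K_i/\phi_i$, which is the cost of standing still until the next switch. We set
\[
\Omega_+=\{x\in\Omega:\ n_1(x)>0,\ n_2(x)>0\}
\]
and say that there is \emph{no waiting} if $\Omega_+=\Omega$. This condition is stable under uniformly small changes of the coefficients. It holds if $k_1=k_2$, since then $u_1=u_2$. It also holds whenever the rates are so small that $a_i\bar kd<k_i$.

\section{Viscosity solutions and their singular sets}
\begin{definition}
The \emph{singular set} $\Sigma_i$ is the set of points of $\Omega$ at which $u_i$ is not differentiable.
\end{definition}

We write $\mathcal H^1$ for the one-dimensional Hausdorff measure.

\begin{theorem}[Dense singularities]\label{main}
Let $f_i,\phi_i,K_i\in C^\infty(\overline\Omega)$ be positive, and let $\varepsilon>0$. There are positive costs $K_i^*\in C^\infty(\overline\Omega)$ with
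\[
|K_i^*-K_i|<\varepsilon\ \text{ in }\overline\Omega,\qquad K_i^*=K_i\ \text{ in }\{d\ge\varepsilon\},
\]
numbers $0<d_1<d_2<\varepsilon$, and a neighborhood $\mathcal U$ of $(f,\phi,K^*)$ in $C^2(\overline\Omega)^6$ with the following property. For all coefficients in $\mathcal U$, the solution of \eqref{sys} satisfies
\begin{equation}\label{inf}
\mathcal H^1(\Sigma_1\cap B)=\mathcal H^1(\Sigma_2\cap B)=\infty
\end{equation}
for every open disc $B$ in the nonempty band $\{d_1<d<d_2\}$. If there is no waiting for $(f,\phi,K)$, these objects can be chosen so that \eqref{inf} holds for every open disc $B\subset\{d>d_1\}$.
\end{theorem}

\begin{example}
In the unit disc, consider
\[
|\nabla u_1|+u_1-u_2=K_1,\qquad |\nabla u_2|+u_2-u_1=K_2,
\]
with zero boundary values. For $K_1=K_2=1$ the solution is $u_1=u_2=1-|x|$, and there is no waiting. Polynomials are dense in $C^2(\overline\Omega)$. Hence, for each $\varepsilon\in(0,1)$, there are \emph{polynomials} $K_i$ with $|K_i-1|<\varepsilon$ for which neither $u_1$ nor $u_2$ is $C^1$ on any nonempty open subset of $\{|x|<1-\varepsilon\}$.
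\end{example}

The second theorem describes the regularity that survives. Recall that a $BV$ function is in $SBV$ if its derivative has no Cantor part \cite{AFP}.

\begin{theorem}\label{sbv}
For all positive $C^2$ coefficients, $u_1$ and $u_2$ are locally semiconcave in $\Omega_+$, and $\nabla u_i\in SBV_{\rm loc}(\Omega_+;\mathbb R^2)$.
\end{theorem}

\subsection{Rays}
Every Lipschitz curve $\xi$ in $\Omega$ satisfies $(u_i\circ\xi)'\le n_i(\xi)|\xi'|$ almost everywhere. A \emph{ray} of $u_i$ is a unit-speed curve $\gamma$ in $\Omega_+$ with $(u_i\circ\gamma)'=n_i(\gamma)$. It is an optimal path in mode $i$, run backward.

Concatenations of rays are rays, and so are their uniform limits in $\Omega_+$. By the representation formula for the scalar equation $|\nabla u_i|=n_i$ \cite{Lions}, each point of a disc $B\Subset\Omega_+$ is the end of a ray in $\overline B$ that starts on $\partial B$. Since $u_i$ is bounded, a ray can therefore be continued backward until it leaves any given compact subset of $\Omega_+$.

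We write $\Delta_hv(x)=v(x+h)+v(x-h)-2v(x)$, and $D^+v$ denotes the superdifferential.

\begin{lemma}\label{second}
Let $\gamma$ be a ray of $u_i$, and let $h(s)\in\mathbb R^2$ be Lipschitz, with $[\gamma-h,\gamma+h]\subset\Omega$. Then $S(s)=\Delta_{h(s)}u_i(\gamma(s))$ satisfies
\begin{equation}\label{sv}
S'+a_iS\le a_i\Delta_hu_j+\Delta_hk_i+C(|h|^2+|h'|^2)
\end{equation}
almost everywhere along $\gamma$. The constant depends only on $\|a_i\|_{C^2}$ and on the Lipschitz norms of $k_i$ and $u$.
\end{lemma}
\begin{proof}
Since $|\gamma'\pm h'|\le1\pm\gamma'\cdot h'+|h'|^2/2$ and $n_i\ge0$, we have
\[
S'\le\Delta_hn_i+\big(n_i(\gamma+h)-n_i(\gamma-h)\big)\gamma'\cdot h'+\|n_i\|_\infty|h'|^2 .
\]
The middle term is $O(|h||h'|)$. For Lipschitz $v$ we have $\Delta_h(a_iv)=a_i\Delta_hv+O(|h|^2)$. Taking $v=u_j-u_i$ gives \eqref{sv}.
\end{proof}

We call $x$ \emph{regular} for $u_i$ if a ray of $u_i$ of positive length starts at $x$.

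\begin{lemma}\label{rays}
(a) The functions $u_1,u_2$ are locally semiconcave in $\Omega_+$. The local constants depend only on the bounds in Lemma \ref{second}, on upper bounds for $D^2k_1,D^2k_2$, and on local positive lower bounds for $n_1,n_2$.

(b) At a regular point $x$ the function $u_i$ is differentiable, and
\begin{equation}\label{lip}
|p'-\nabla u_i(x)|\le C|x'-x|\qquad\text{for $x'$ near $x$ and $p'\in D^+u_i(x')$.}
\end{equation}
This holds uniformly on compact arcs of a ray that exclude its end. Before its end, a ray is a $C^1$ integral curve of $\nabla u_i/n_i$. Two rays through the same regular point agree wherever both are defined.

(c) A ray of $u_i$ that starts in $\overline{\Sigma_i}$ ends in $\overline{\Sigma_i}$.

(d) Suppose that a sequence of coefficients converges uniformly, with uniform bounds for $\|a_i\|_{C^2}$ and $\|k_i\|_{C^1}$ and a uniform upper bound for $D^2k_i$. Suppose that the limit solution $U$ is smooth in an open set $O$, with $\nabla U_1,\nabla U_2\ne0$ there. Then $D^+u_i\to\nabla U_i$ locally uniformly in $O$. In particular, limits of rays in $O$ are gradient lines of $U_i$.
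\end{lemma}
\begin{proof}
(a) Let $B\Subset\Omega_+$ be a disc, let $\theta=\operatorname{dist}(\cdot,\partial B)$, and fix $e\in\mathbb R^2$ with $|e|\le1$. Put
\[
M=\max_i\max_{x\in\overline B}\Delta_{\theta(x)e}u_i(x)\ge0 .
\]
The rays in $\overline B$ have bounded length, so $\int a_i\le A$ along them for some $A$. Apply \eqref{sv} with $h=\theta(\gamma)e$ on a ray from $\partial B$ to $x$. Then $S$ starts from $0$, and $S'+a_iS\le a_iM+C|e|^2$. Hence $M\le(1-e^{-A})M+C|e|^2$, so $M\le C|e|^2$. This gives semiconcavity on smaller discs.

(b) Let $\gamma:[0,\varrho]\to\Omega_+$ be a ray starting at $x$. Apply \eqref{sv} with $h(s)=(1-s/\varrho)e$ for a small vector $e$. Since $S(\varrho)=0$, part (a) gives $\Delta_eu_i(x)\ge-C|e|^2$. Together with semiconcavity, this yields
\[
|u_i(x+e)-u_i(x)-p\cdot e|\le C|e|^2\qquad\text{for }p\in D^+u_i(x).
\]
So $u_i$ is differentiable at $x$. For $|e|=|x'-x|$ we obtain
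\[
p\cdot e-C|e|^2\le u_i(x'+e)-u_i(x')\le p'\cdot e+C|e|^2,
\]
which proves \eqref{lip}. Along a ray, $\nabla u_i\cdot\gamma'=n_i=|\nabla u_i|$, so $\gamma'=\nabla u_i/n_i$. A ray that ends at a regular point can be prolonged by concatenation. Uniqueness now follows from \eqref{lip} and Gronwall's inequality.

(c) Suppose that a ray $\gamma$ of length $\varrho$ ends at $x\notin\overline{\Sigma_i}$. By semiconcavity, $u_i$ is $C^1$ near $x$. Peano's theorem, applied to $\nabla u_i/n_i$, shows that all points near $x$ are regular. Let $T$ move each of them back a length $\varrho$ along its ray. By uniqueness and compactness of rays, $T$ is defined, continuous and injective near $x$. By invariance of domain, its image is a neighborhood of the starting point of $\gamma$. This neighborhood consists of regular points, so it misses $\Sigma_i$.

(d) The solutions converge uniformly, and by (a) they are locally uniformly semiconcave in $O$. Hence every limit of supergradients is a supergradient of $U_i$.
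\end{proof}

\subsection{Generalized characteristics}
A \emph{chart} for $u_i$ consists of smooth coordinates $(t,y)$ on a subset of $\Omega_+$, ranging in a closed rectangle $Q$, and of new unknowns $z_l=\delta^{-2}(u_l-U_l)$, $l=1,2$. Here $U_l$ is smooth and $\delta>0$. We require that $\nabla u_i\cdot\nabla t$ have a positive lower bound, and that the $i$-th equation, solved for $\partial_tz_i$, read
\begin{equation}\label{chart}
\partial_tz_i+H(t,y,r,p)=0,\qquad r=z_i-z_j,\quad p=\partial_yz_i .
\end{equation}
The function $H$ must be $C^2$, with $H_r>0$ and $H_{pp}>0$, on the product of $Q$ and a closed rectangle containing the values of $(r,p)$.

There is a chart around every point of $\Omega_+\setminus\Sigma_i$, because $\nabla u_i$ is continuous at such a point. Take Cartesian coordinates with the $t$-axis along $\nabla u_i$, and put $z=u$ and $H=-\sqrt{(k_i-a_ir)^2-p^2}$.

In a chart, let $\partial z_i(t,y)$ be the interval between the one-sided $y$-derivatives of $z_i$, and let $\iota_i(t,y)$ be its length. Limits of gradients satisfy \eqref{chart}. Thus $(t,y)\in\Sigma_i$ if and only if $\iota_i(t,y)>0$. Limits of gradients are also supergradients. Hence, for every Lipschitz function $\xi$ and almost every $t$,
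\begin{equation}\label{chain}
\frac{d}{dt}z_i(t,\xi)=p\,\xi'-H(t,\xi,r(t,\xi),p)\qquad\text{for some }p\in\partial z_i(t,\xi).
\end{equation}

A \emph{characteristic} is a Lipschitz solution of
\[
\xi'\in H_p\big(t,\xi,r(t,\xi),\partial z_i(t,\xi)\big).
\]
The right-hand side is an upper semicontinuous family of compact intervals. By semiconcavity and $H_{pp}>0$, it satisfies a one-sided Lipschitz condition in $\xi$. Characteristics therefore exist and are unique forward in time \cite{Fil}. They define a continuous flow $X_{s,t}$, $s\le t$, which is nondecreasing and Lipschitz in $y$.

Rays are characteristics. Indeed, the direction of a ray is normal to the circle $|\nabla u_i|=n_i$ in the space of gradients, and in the chart this normal is $(1,H_p)$. We use the flow only where the curves involved stay away from the lateral sides of $Q$.

\begin{lemma}[Persistence]\label{persist}
If $X_{s,t}(y')=y$, then
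\[
\iota_i(s,y')+\operatorname{diam}X_{s,t}^{-1}(y)\le e^{C(t-s)}\iota_i(t,y).
\]
Thus singular points flow to singular points. Only one characteristic ends at a point of differentiability, and it is a ray.
\end{lemma}
\begin{proof}
Along a ray $\gamma(\tau)$, let $p=\partial_yz_i$, and let $q$ be the right $y$-derivative of $z_j$. For a small constant $h>0$, \eqref{chain}, \eqref{lip} and $\gamma'=H_p$ give
\[
\frac d{d\tau}\big[z_i(\tau,\gamma+h)-z_i(\tau,\gamma)\big]=-H_yh-H_r\big[r(\tau,\gamma+h)-r(\tau,\gamma)\big]+O(h^2),
\]
locally uniformly before the end of the ray. Integrating, dividing by $h$ and letting $h\downarrow0$, we find that $p$ is Lipschitz and
\begin{equation}\label{EL}
p'=-H_y-H_r(p-q).
\end{equation}

Let $M\ge0$ bound $\partial_{yy}z_1$ and $\partial_{yy}z_2$ from above. Define the measures
\[
\nu^l_\tau=(M+1)\,dy-\partial_{yy}z_l(\tau,\cdot)\ \ge\ dy .
\]
Take rays $\gamma_-<\gamma_+$ ending at points of differentiability $(t,y_\pm)$. Put $Y=\gamma_+-\gamma_-$ and $N_l(\tau)=\nu_\tau^l((\gamma_-,\gamma_+])$. Then
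\[
N_i=(M+1)Y-(p_+-p_-),\qquad N_j=(M+1)Y-(q_+-q_-).
\]
It follows that $Y+|p_+-p_-|\le CN_i$, so $|Y'|\le CN_i$. Also $-N_j\le q_+-q_-\le MY$. Subtracting the equations \eqref{EL} for the two rays and using $H_r>0$, we obtain
\begin{equation}\label{N}
-CN_i\le N_i'\le C(N_i+N_j).
\end{equation}
The function $N_i$ is continuous up to $\tau=t$, because the end points are points of differentiability.

If $y_-<y<y_+$, then $X_{s,t}^{-1}(y)$ lies between $\gamma_-(s)$ and $\gamma_+(s)$. Hence
\[
\iota_i(s,y')+\operatorname{diam}X_{s,t}^{-1}(y)\le N_i(s)\le e^{C(t-s)}N_i(t).
\]
As $y_\pm\to y$, we have $N_i(t)\to\iota_i(t,y)$.
\end{proof}

\noindent\emph{Proof of Theorem \ref{sbv}.}
Semiconcavity is Lemma \ref{rays}(a), and it implies $\nabla u_i\in BV_{\rm loc}$. The set $\Sigma_i\cap\Omega_+$ has $\sigma$-finite length \cite{CS}, so the Cantor part of $D^2u_i$ vanishes on it \cite[Prop.~3.92]{AFP}. It remains to work near the center of a Cartesian chart.

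Fix an initial time $s$, and let $\omega$ be the finite measure on $Q$ given by $\nu_s^i$ on the line $\tau=s$ plus $\nu_\tau^j\,d\tau$. For $t>s$ and a Borel set $A$, let
\[
T_t(A)=\{(\tau,y):\ s\le\tau<t,\ X_{\tau,t}(y)\in A\}.
\]
The upper bound in \eqref{N} gives $\nu_t^i(A)\le C\omega(T_t(A))$ for $A=(y_-,y_+]$. The same inequality follows for all Borel sets.

The Cantor part of $\nu_t^i$ is carried by the set $A_t$ of points of differentiability at which $\nu^i_t$ has infinite density. By \eqref{lip}, these points are not regular. By Lemma \ref{persist}, $T_t(A_t)$ consists of the rays that end at them. These sets are disjoint for different $t$: otherwise, for some $t<t'$, a ray ending in $A_{t'}$ would pass through a point of $A_t$ and make it regular. Hence $\nu^i_t(A_t)=0$ for all but countably many $t$.

Thus $\partial_yz_i(t,\cdot)\in SBV$ for almost every $t$, and by \eqref{chart} the same holds for $\partial_tz_i(t,\cdot)$. By slicing \cite[Thm.~3.108]{AFP}, the measures $\partial_{yy}z_i$ and $\partial_{ty}z_i$ have no Cantor part. So $\partial_yz_i\in SBV$, and \eqref{chart} and the chain rule give $\partial_tz_i\in SBV$. \hfill$\blacksquare$

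\section{Transmission of singularities}
We now study a normal form in which the two modes cross the rectangle $Q=[-5,5]\times[-10,10]$ in opposite directions. Fix smooth functions $\beta$, $c$ and $\chi_0$ as follows:
\begin{itemize}
\item $\beta$ is supported in $(-2,-1)$, with $\max\beta=1$ and $\min\beta=-1$;
\item $c\ge0$ is supported in $(-\frac12,0)$, with $\int c=\log\frac43$;
\item $\chi_0$ is supported in $(-8,8)$ and equals $1$ on $[-7,7]$.
\end{itemize}
Set
\[
b(t,y)=\chi_0(y)\big(\beta'(t)-c(t)y\big),\qquad \Lambda=\exp\int\sup_y|b_y|\,dt,\qquad \alpha_0=\frac1{80\Lambda^2}.
\]
The flow of $b$ first swings to both sides and then contracts by the factor $3/4$.

\begin{proposition}\label{box}
Let $m_1,m_2>0$, and let $\alpha_1,\alpha_2:[-5,5]\to(0,\alpha_0]$ be smooth. There are a smooth even function $\kappa>0$ on $\mathbb R$ and a number $\eta>0$ with the following property.

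Suppose that $(t,y)\in Q$ is a chart for $u_1$ and that $(-t,y)$ is a chart for $u_2$, with the same unknowns $z_1,z_2$. Suppose that $|z_1-z_2|\le\eta$ and $|\partial_yz_l|\le\eta$ for $l=1,2$. Suppose also that the Hamiltonian of mode $i$, written in its own time $\tau=\pm t$, is within $\eta$ of
\begin{equation}\label{model}
b(\tau,y)p+\frac{\kappa(\tau)}{2m_i}p^2+\alpha_i(\tau)r
\end{equation}
in $C^2(Q\times[-1,1]^2)$. If $\Sigma_1$ meets $\{0\}\times[-4,4]$, then
\[
\{0\}\times[-2,2]\subset\overline{\Sigma_1}\cap\overline{\Sigma_2}.
\]
\end{proposition}
\begin{proof}
We take $\kappa\le1$ on $[-3,3]$, with
\[
\kappa=1\ \text{ if }|t|\le\tfrac12\text{ or }\tfrac52\le|t|\le3,\qquad
\kappa=\kappa_0\ \text{ if }1\le|t|\le2,\qquad
\kappa=\kappa_\infty\ \text{ if }|t|\ge4 .
\]
The large number $\kappa_\infty$ is chosen in Step 2, the small number $\kappa_0$ in Step 4, and $\eta$ last. Constants $C$ may depend on $\kappa$ but not on $\eta$. The assumptions on the charts are symmetric in the two modes, so we write Steps 1--4 for mode 1, whose Hamiltonian we call $H$. Second differences are taken in $y$.

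\textbf{Step 1. A sharper second variation.}
Let $\gamma$ be a ray of $u_1$, let $h(t)$ be Lipschitz with $|h|\le\eta$, and put $S=\Delta_hz_1(t,\gamma)$. Apply \eqref{chain} to $\gamma$ and to $\gamma\pm h$. Denote by $\hat r_\pm,\hat p_\pm,\hat H_\pm$ the increments of $r,p,H$ from $\gamma$ to $\gamma\pm h$. Since $\gamma'=H_p$,
\[
S'=\sum_\pm\big[\pm h'\hat p_\pm-(\hat H_\pm-H_p\hat p_\pm)\big].
\]
On the segments involved, $H_{pp}=\kappa/m_1+O(\eta)$ and $H_{yp}=b_y(t,\gamma)+O(\eta)$. The other second derivatives in $(y,r,p)$ are $O(\eta)$. Also $|\hat r_\pm|\le2\eta|h|$. For small $\eta$, Taylor's formula gives
\[
\hat H_\pm-H_p\hat p_\pm\ge\pm H_yh+H_r\hat r_\pm\pm b_yh\hat p_\pm+\frac{\kappa}{4m_1}\hat p_\pm^2-C\eta h^2 .
\]
We have $\hat r_++\hat r_-=S-\Delta_hz_2$. Maximizing over $\hat p_\pm$ yields
\begin{equation}\label{sharp}
S'+\alpha S\le\alpha\Delta_hz_2+\frac{2m_1}{\kappa}(h'-b_yh)^2+C\eta h^2 ,
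\end{equation}
where $\alpha=H_r$ along $\gamma$. For small $\eta$ we have $\frac12\min\alpha_1\le\alpha\le2\alpha_0$.

\textbf{Step 2. The semiconcavity constant is small.}
Let
\[
\psi(t)=\min\{1,5-|t|\},\qquad \chi(y)=\min\{1,(9-|y|)_+\},\qquad w=\psi\chi .
\]
Let $M\ge0$ be the least number such that $w^2\partial_{yy}z_l\le M$, as measures on every line $t=\text{const}$, for $l=1,2$. It is finite by Lemma \ref{rays}(a).

Take a point $(t_1,y_1)$ with $w>0$ and a ray $\gamma$ of $u_1$ ending there. Where $|\gamma|\ge8$ we have $|\gamma'|\le C\eta$, so $\gamma$ can be followed back to $t=-5$ inside $Q$. For small $h_0>0$ put
\[
h(t)=h_0\,w(t,\gamma(t))\exp\Big(-\int_t^{t_1}b_y(\tau,\gamma(\tau))\,d\tau\Big).
\]
Then $h(-5)=0$ and $|h'-b_yh|\le h_0\Lambda(|\psi'|+C\eta)$. On $[\gamma-h,\gamma+h]$ we have $w\ge(1-h_0\Lambda)w(t,\gamma)$, and so $\Delta_hz_2\le2\Lambda^2Mh_0^2$. The derivative $\psi'$ vanishes except where $\kappa=\kappa_\infty$. Integrating \eqref{sharp}, we get
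\[
\Delta_{h_0w}z_1(t_1,y_1)\le h_0^2\Big(40\alpha_0\Lambda^2M+\frac{8m_1\Lambda^2}{\kappa_\infty}+C\eta\Big).
\]
Let $h_0\to0$, and recall that the singular part of $\partial_{yy}z_1$ is nonpositive. With the same estimate for $z_2$, this gives
\[
M\le\frac M2+\frac{8\Lambda^2\max\{m_1,m_2\}}{\kappa_\infty}+C\eta .
\]
We fix $\kappa_\infty$ so large that $M\le M_0:=\min\{1,m_1,m_2\}/100$ for all small $\eta$. Thus
\begin{equation}\label{flat}
\partial_{yy}z_l\le M_0\qquad\text{for }|t|\le4,\ |y|\le8,\ l=1,2 .
\end{equation}

\textbf{Step 3. Two contractions.}
For each mode, in its own time, the characteristic velocities are within $C\eta$ of $b$. Let $v,v'$ be velocities at $(\tau,y)$ and $(\tau,y')$, where $|\tau|\le2$ and $-7\le y<y'\le7$. By \eqref{flat} and $\kappa\le1$,
\begin{equation}\label{osl}
v'-v\le\big(-c(\tau)+M_0/m_i+C\eta\big)(y'-y)\le\big(-c(\tau)+\tfrac1{50}\big)(y'-y).
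\end{equation}

For $|y|\le4$, let $\xi_y(t)$, $-2\le t\le0$, be the characteristic of mode 2 that starts at $(0,y)$. It runs toward negative $t$. Since $b(\tau,\cdot)=0$ for $\tau\ge0$, we have $\xi_y=y+O(\eta)$. With $X$ the flow of mode 1, define
\[
g(t,y)=X_{t,0}(\xi_y(t)),\qquad G^+(y)=\max_{-2\le t\le-1}g(t,y),\qquad G^-(y)=\min_{-2\le t\le-1}g(t,y).
\]
All these curves stay in $|y|<7$, and $g=\frac34(y-\beta(t))+O(\eta)$. The extrema are therefore attained in the open interval $(-2,-1)$, and
\begin{equation}\label{G}
G^\pm(y)=\tfrac34(y\pm1)+O(\eta).
\end{equation}
By \eqref{osl}, each $g(t,\cdot)$ has Lipschitz constant at most $\frac34e^{4/50}<\frac9{10}$. The same bound holds for $G^\pm$.

\textbf{Step 4. If $(0,y)\in\Sigma_2$, then $(0,G^\pm(y))\in\Sigma_1$.}
We treat $G^+$. The argument for $G^-$ is the same with the order reversed. Suppose that $(0,G^+(y))\notin\Sigma_1$, and let $\gamma$ be the ray of $u_1$ ending there. It stays in $|y|<7$ for $-3\le t\le0$. By Lemma \ref{persist}, $\gamma(t)$ is the only point that $X_{t,0}$ sends to $G^+(y)$. Since the flow is monotone, $\xi:=\xi_y\le\gamma$ on $[-2,-1]$, with equality at some interior time $t_*$.

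Put $\iota(t)=\iota_2(t,\xi(t))$ and $\iota_*=\iota(t_*)$. Lemma \ref{persist} for mode 2 shows that $\iota_*>0$, and that $\iota(t)\ge\iota_*/2$ for $t$ slightly less than $t_*$.

Let $I$ be the interval of velocities $dy/dt$ allowed for characteristics of mode 2 at $(t_*,\xi(t_*))$. Its length is at most $2\kappa_0\iota_*/m_2$. By upper semicontinuity, the distance from $\xi'(t)$ to $I$ tends to zero as $t\to t_*$, outside a null set. Hence $\gamma'(t_*)\in I$, since otherwise $\gamma-\xi$ would be strictly monotone near its interior minimum. It follows that, near $t_*$,
\[
|\gamma(t)-\xi(t)|\le\frac{3\kappa_0\iota_*}{m_2}|t-t_*| .
\]
For all small $h_0>0$ we conclude that
\begin{equation}\label{gain}
\int_{-2}^{-1}\iota(t)\big(h_0-|\gamma-\xi|\big)_+\,dt\ge\frac{m_2}{12\kappa_0}h_0^2 .
\end{equation}
The jump $\iota_*$ has cancelled. This is why arbitrarily weak singularities are transmitted.

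Let $h=h_0$ on $[-\frac52,-\frac12]$, and let $h$ decrease linearly to $0$ at $t=-3$ and at $t=0$. Then $h'-b_yh$ vanishes except where $\kappa=1$. By \eqref{flat}, $\Delta_hz_2(t,\gamma)\le M_0h^2$. On $[-2,-1]$ the jump at $\xi(t)$ improves this to
\[
\Delta_hz_2(t,\gamma)\le M_0h_0^2-\iota(t)\big(h_0-|\gamma-\xi|\big)_+ .
\]
Multiply \eqref{sharp} by $\exp\int_{-3}^t\alpha$, which lies in $[1,2]$, and integrate over $[-3,0]$. Since $S$ vanishes at both ends, \eqref{gain} gives
\[
0\le C_0+C\eta-\frac{m_2\min\alpha_1}{24\kappa_0},
\]
where $C_0$ depends only on $b$ and $m_1$. We fix $\kappa_0$ so small that this inequality, and its counterpart for mode 2, are false for small $\eta$.

\textbf{Step 5. Density.}
Let $Z_i=\{y\in[-4,4]:(0,y)\in\Sigma_i\}$. By Steps 3 and 4, for each $i$ there are two $\frac9{10}$-Lipschitz maps that satisfy \eqref{G} and send $Z_j$ into $Z_i$. Since $Z_1$ is nonempty, so is $Z_2$. By \eqref{G}, the two images of $[-2,2]$ cover $[-2,2]$. Therefore the numbers $D_i=\sup_{|y|\le2}\operatorname{dist}(y,Z_i)$ satisfy $D_i\le\frac9{10}D_j$. Hence $D_1=D_2=0$.
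\end{proof}

\section{Construction of the costs}
The speeds and rates are now fixed and smooth. We prescribe a smooth solution $\widetilde U$ near the boundary and recover the costs from
\begin{equation}\label{cost}
\widetilde k_i=|\nabla\widetilde U_i|+a_i(\widetilde U_i-\widetilde U_j).
\end{equation}
The costs change little if $\widetilde U_i$ and $|\nabla\widetilde U_i|$ change little, even when the direction of the gradient changes a great deal. Put $\sigma_1=1$ and $\sigma_2=-1$.

\subsection{The local construction}
\begin{lemma}\label{insert}
Let $U_1,U_2$ be smooth and without critical points in a disc $B\Subset\Omega$, and let $\varepsilon'>0$. There are smooth functions $\widetilde U_i$ without critical points, equal to $U_i$ outside a compact subset of $B$, such that
\[
|\widetilde U_i-U_i|+\big||\nabla\widetilde U_i|-|\nabla U_i|\big|<\varepsilon' .
\]
There are also coordinates $(t,y)\in Q$ on a compact subset of $B$, called the \emph{box}, in which $\sigma_i\nabla\widetilde U_i\cdot\nabla t>0$ and the following holds.

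Let $u$ solve \eqref{norm} with coefficients sufficiently close to $(a,\widetilde k)$ in $C^2$ on the box, and let $u-\widetilde U$ be sufficiently small in $W^{1,\infty}$ there. If $\Sigma_1$ meets the \emph{gate} $\Gamma=\{0\}\times(-2,2)$, then $\Gamma\subset\overline{\Sigma_1}\cap\overline{\Sigma_2}$.
\end{lemma}
\begin{proof}
Let $B$ be centered at $0$, and put $m_i=|\nabla U_i(0)|$. A $C^1$-small change makes $U_i$ equal to its first-order Taylor polynomial in a small disc.

Inside that disc, compose $U_i$ with the map that rotates $x$ by the angle $\Theta_i(\log|x|)$. Here $\Theta_i$ is smooth, vanishes near the edge of the disc, and is constant near $-\infty$. This constant can be prescribed while $\sup|\Theta_i'|$ is kept as small as we like. The differential of the map is a rotation up to an error $O(|\Theta_i'|)$. So $|\nabla U_i|$ changes little, and $U_i$ changes little because the disc is small. We may thus assume that
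\[
U_i=U_i(0)+\sigma_im_ix_1\qquad\text{in a disc }|x|<10\ell .
\]
Decrease $\ell$ so that $\alpha_i(\tau):=\ell a_i(\sigma_i\ell\tau,0)\le\alpha_0$. Let $\kappa$ and $\eta$ be given by Proposition \ref{box}. We may assume that $\eta$ is smaller than $\min\alpha_i$ and $\min\kappa/m_i$. Put $J=\sqrt{\ell/\kappa}$ and, for small $\delta>0$,
\[
x_1=\ell t,\qquad x_2=\delta J(t)y,\qquad \widetilde U_i=U_i+\delta^2W_i(t,y).
\]
Here $W_i\in C_c^\infty((-6,6)\times(-11,11))$ is chosen so that
\begin{equation}\label{W}
\frac{\kappa}{m_i}\partial_yW_i=b(\sigma_it,y)+\sigma_i\frac{J'}Jy\qquad\text{on }Q .
\end{equation}
This modification is $O(\delta)$ in $C^1$ with respect to $x$.

Write $u_i=\widetilde U_i+\delta^2z_i$. For the costs \eqref{cost}, equation \eqref{norm} reads $|\nabla u_i|=|\nabla\widetilde U_i|-\delta^2a_ir$. When $\sigma_i\partial_{x_1}u_i>0$, it is equivalent to
\[
\sigma_i\partial_{x_1}u_i=F(r,p):=\sqrt{(|\nabla\widetilde U_i|-\delta^2a_ir)^2-\delta^2J^{-2}(\partial_yW_i+p)^2}.
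\]
We have $\sigma_i\partial_{x_1}\widetilde U_i=F(0,0)$ and $\ell\partial_{x_1}=\partial_t-(J'/J)y\partial_y$. Hence $\sigma_i\partial_tz_i+H_i=0$, where
\[
H_i=-\sigma_i\frac{J'}Jyp+\ell\,\frac{2|\nabla\widetilde U_i|a_ir-\delta^2a_i^2r^2+J^{-2}(2p\,\partial_yW_i+p^2)}{F(0,0)+F(r,p)} .
\]
As $\delta\to0$, both $|\nabla\widetilde U_i|$ and $F$ tend to $m_i$, and $a_i$ tends to $a_i(\ell t,0)$. The convergence holds in $C^2(Q\times[-1,1]^2)$. By \eqref{W}, $H_i$ converges in the same norm to \eqref{model}, with $\tau=\sigma_it$.

Fix $\delta$ so small that the distance is less than $\eta/2$ and the bound by $\varepsilon'$ holds. With $\delta$ fixed, a $C^2$-small change of the coefficients gives a $C^2$-small change of $H_i$. If $u-\widetilde U$ is small in $W^{1,\infty}$, then so is $z$, and $\sigma_i\partial_{x_1}u_i$ has a positive lower bound. Proposition \ref{box} now applies.
\end{proof}

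\subsection{Proof of Theorem \ref{main}}
We place gates near the boundary so that every optimal path from the interior must cross one of them. Let $L>0$ be small, with $31L<\varepsilon$. In Steps 1--3, constants do not depend on $L$.

\textbf{Step 1. A collar with a smooth solution.}
Let $\pi$ be the nearest-point projection on $\partial\Omega$. Choose a smooth function $\theta$ with $|\theta'|\le1$ and $0\le\theta\le10L$, such that $\theta(s)=s$ for $0\le s\le9L$ and $\theta(s)=0$ for $s\ge30L$. Put
\[
V_i=k_i(\pi(x))\,\theta(d(x)),\qquad g_i=|\nabla V_i|+a_i(V_i-V_j),
\]
with $V_i=0$ for $d\ge30L$. Then $g_i\le k_i+CL$ everywhere. For $d\le9L$, the function $g_i$ is smooth and equals $k_i+O(L)$. A partition of unity gives a smooth $\hat k_i=k_i+O(L)$ such that
\[
\hat k_i\ge g_i\ \text{ in }\Omega,\qquad \hat k_i=g_i\ \text{ for }d\le8L,\qquad \hat k_i=k_i\ \text{ for }d\ge31L .
\]
Let $\hat u$ be the solution for the costs $\hat k$. By comparison, $v=\hat u-V\ge0$.

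Each point of $\{d\le8L\}$ is reached from $\partial\Omega$ by a gradient line of $V_i$ that has length $O(L)$ and stays in this collar. Along that line, $v_i'\le a_i(v_j-v_i)$. So the maximum of $v_1,v_2$ over the collar is at most $CL$ times itself. Hence $\hat u=V$ for $d\le8L$.

In the next two steps we change $V$ on a compact subset of $\{0<d<6L\}$, without creating critical points. We call the result $\widetilde U$, extend it by $\hat u$, and define $\widetilde k$ by \eqref{cost} in the collar and by $\hat k$ elsewhere. Then $\widetilde k$ is smooth, and $\widetilde U$ is the viscosity solution for these costs.

\textbf{Step 2. Two rows of gates.}
On each component of $\partial\Omega$, choose an even number of equally spaced base points, with spacing between $L^{3/2}$ and $2L^{3/2}$. On their inner normals place discs of radius $L^2$, centered alternately at depth $L$ (the outer row) and at depth $5L$ (the inner row). Apply Lemma \ref{insert} in each disc, with $\varepsilon'=L$.

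Fix $i$. Let $\vartheta(x)$ be the arclength coordinate of the foot on $\partial\Omega$ of the gradient line of $V_i$ through $x$. We call it the \emph{label} of $x$. In the collar,
\[
\nabla\vartheta\cdot\nabla V_i=0,\qquad |\nabla\vartheta|=1+O(L),
\]
and the foot is within $O(L^2)$ of $\pi(x)$. Different discs therefore have disjoint ranges of labels.

Outside the discs, labels are constant along the new gradient lines, and $d$ is strictly monotone along them. No line stays in a disc forever, since there are no critical points. So the line through the midpoint of each gate crosses the layer $\{2L\le d\le4L\}$. Its label there is within $O(L^2)$ of the base point, and we call it an outer or inner \emph{mark}. The two kinds of marks alternate, with gaps comparable to $L^{3/2}$.

By transversality, there is $\rho_0\in(0,L^2)$ with the following property. Every gradient line whose label in the layer is within $\rho_0$ of a mark crosses the corresponding gate.

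\textbf{Step 3. Every gradient line crosses a gate.}
On the interval between two consecutive outer marks, take a smooth compactly supported function $\Psi\ge0$ that is nondecreasing up to the inner mark and nonincreasing after it. We require $|\Psi'|\le CL^{1/4}$ everywhere, and $|\Psi'|\ge L^{1/4}$ at distance at least $\rho_0$ from the three marks. Then $\Psi=O(L^{7/4})$.

Let $k^0$ be the value of $k_i$ at the inner base point. Let $0\le\zeta_0\le1$ be a fixed cutoff supported in $[2.2,3.8]$ and equal to $1$ on $[2.5,3.5]$. In the collar, add to the $i$-th function the term
\[
\zeta_0\big(V_i/(k^0L)\big)\,\Psi(\vartheta).
\]
It is supported in $\{2L<d<4L\}$ and is $O(L^{1/4})$ in $C^1$. Doing this for every interval and for both modes completes the definition of $\widetilde U$. We have $\widetilde k=k+O(L^{1/4})$.

Along a descending line $\dot x=-\nabla\widetilde U_i$ in the layer,
\[
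\dot\vartheta=-\zeta_0\,\Psi'(\vartheta)|\nabla\vartheta|^2 .
\]
So the label moves monotonically toward an outer mark. The line spends a time comparable to $L$ in the region $\zeta_0=1$, and $L\cdot L^{1/4}\gg L^{3/2}$. Hence a line that enters the layer at distance at least $\rho_0$ from the inner marks leaves it within $\rho_0$ of an outer mark. Any other descending line has already crossed an inner gate. Thus, for $i=1,2$,
\begin{equation}\label{cross}
\text{every descending gradient line of $\widetilde U_i$ from $\{6L\le d\le7L\}$ crosses a gate transversally.}
\end{equation}

We now fix $L$ so small that $\widetilde k_i>0$ and $|f_i\widetilde k_i-K_i|<\varepsilon/2$. If there is no waiting for the original coefficients, we also take $L$ so small that there is none for $(a,\widetilde k)$.

\textbf{Step 4. One singular point on each gate.}
For each gate, follow the descending gradient line of $\widetilde U_1$ from its midpoint to a point $x_*$ that lies in the same disc but outside the box. Let $\zeta_*\ge0$ be a smooth cutoff that equals $1$ near $x_*$ and is supported in that disc, away from the box. For $\mu>0$ and $0<\rho\le1$, set
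\[
k_1^*=\widetilde k_1-\mu\sum_{x_*}\zeta_*(x)\sqrt{|x-x_*|^2+\rho^2},\qquad k_2^*=\widetilde k_2 .
\]
Let $\mathcal U_{\mu,\rho}$ be the open ball of radius $\mu$ about $(a,k^*)$ in $C^2$.

As $\mu\to0$, the coefficients in $\mathcal U_{\mu,\rho}$ tend to $(a,\widetilde k)$ uniformly on $\overline\Omega$, and in $C^2$ on the boxes. Since the square root is convex and $1$-Lipschitz in $x$, they also satisfy the bounds of Lemma \ref{rays}(d). All of this is uniform in $\rho$. By that lemma, \eqref{cross} and compactness, we can fix $\mu$ so that $|f_ik_i^*-K_i|<\varepsilon$ and the following hold for every $\rho$ and all coefficients in $\mathcal U_{\mu,\rho}$.
\begin{itemize}
\item[(i)] The coefficients are positive, $\{0<d\le7L\}\subset\Omega_+$, and Lemma \ref{insert} applies in every box. If there was no waiting, there is still none.
\item[(ii)] Every ray of either mode that ends in $\{6L\le d\le7L\}$ crosses a gate when continued backward.
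\item[(iii)] Each gate contains a fixed closed segment around its midpoint with this property. The rays of $u_1$ ending on it, continued backward, cross a fixed short segment through $x_*$ transversally. Those ending at its two extremities cross on opposite sides of $x_*$.
\end{itemize}

We claim that, for small $\rho$, every gate meets $\Sigma_1$. Suppose that one does not. By Lemmas \ref{persist} and \ref{rays}(b), the backward rays of $u_1$ from this gate are unique, and so they depend continuously on their end points. By (iii), one of them passes through $x_*$.

Parametrize it as $\gamma(s)$, $|s|\le\varrho$, with $\gamma(0)=x_*$. Here $\varrho>0$ is independent of $\rho$, and $\zeta_*=1$ along $\gamma$. Apply \eqref{sv} with $h=h_0(1-|s|/\varrho)e$, where $e$ is a coordinate vector. Multiply by $E(s)=\exp\int_{-\varrho}^sa_1(\gamma)$, integrate, divide by $h_0^2$, and let $h_0\to0$. Summing over the two coordinate vectors gives
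\[
0\le C+\int_{-\varrho}^{\varrho}E(s)\Big(1-\frac{|s|}\varrho\Big)^2\operatorname{tr}D^2k_1^*(\gamma(s))\,ds .
\]
The constant is independent of $\rho$, by Lemmas \ref{second} and \ref{rays}(a). The Laplacian of $\sqrt{|x|^2+\rho^2}$ is at least $(|x|^2+\rho^2)^{-1/2}$, and $|\gamma(s)-x_*|\le|s|$. Therefore
\[
\mu\int_{-\varrho/2}^{\varrho/2}\frac{ds}{\sqrt{s^2+\rho^2}}\le C .
\]
This is false for small $\rho$, which proves the claim.

Fix such a $\rho$ and put $K_i^*=f_ik_i^*$. Let $\mathcal U$ be the set of positive coefficients whose quotients $(\phi_i/f_i,K_i/f_i)$ lie in $\mathcal U_{\mu,\rho}$.

\textbf{Step 5. Conclusion.}
Take any coefficients in $\mathcal U$. By Step 4 and Lemma \ref{insert}, every gate lies in $\overline{\Sigma_1}\cap\overline{\Sigma_2}$. By (ii) and Lemma \ref{rays}(c), so does the band $\{6L\le d\le7L\}$. We put $d_1=6L$ and $d_2=7L$.

If there is no waiting, every point of $\{d>7L\}$ is the end of a ray of each mode that starts in this band. Lemma \ref{rays}(c) then shows that both singular sets are dense in $\{d>d_1\}$.

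Finally, let $B\subset\Omega_+$ be a disc in which $\Sigma_i$ is dense. Take a chart inside $B$ around a point of differentiability. Suppose that, near its center, an interval on some line $t=\text{const}$ contains no singular point. By Lemma \ref{persist}, the open region between the rays ending at two points of this interval contains none either. This contradicts density. So each line in an interval of values of $t$ contains infinitely many points of $\Sigma_i\cap B$. Since
\[
\mathcal H^1(\Sigma_i\cap B)\ge\int\#\big(\Sigma_i\cap B\cap\{t=\tau\}\big)\,d\tau ,
\]
we obtain \eqref{inf}. \hfill$\blacksquare$

\section{Conclusions and future work}
We have shown that the planar eikonal system of path planning with random breakdowns has no partial regularity theory of the kind known for a single equation. Away from waiting points its solutions are semiconcave, with gradients in $SBV$. Their singular sets can nevertheless be dense, for an open set of coefficients and for arbitrarily weak coupling. Assuming that the coefficients are generic or analytic therefore does not give a piecewise continuous optimal feedback.

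The change of costs in Theorem \ref{main} is small only in the uniform norm. We do not know whether dense singularities can be produced with constant coefficients, by the geometry of the goal and the depot alone. Our proof gives no lower bound on the sizes of the jumps, so their effect on the convergence rates of numerical methods remains to be determined. It also relies on the ordering of characteristics in the plane, and a stable construction in higher dimensions would need a further idea.

\begin{thebibliography}{99}
\bibitem{MM} C.~Mantegazza and A.~C. Mennucci, ``Hamilton--Jacobi equations and distance functions on Riemannian manifolds,'' \emph{Appl. Math. Optim.}, vol.~47, pp.~1--25, 2003.

\bibitem{IT} J.~Itoh and M.~Tanaka, ``The Lipschitz continuity of the distance function to the cut locus,'' \emph{Trans. Amer. Math. Soc.}, vol.~353, pp.~21--40, 2001.

\bibitem{LN} Y.~Y. Li and L.~Nirenberg, ``The distance function to the boundary, Finsler geometry, and the singular set of viscosity solutions of some Hamilton--Jacobi equations,'' \emph{Comm. Pure Appl. Math.}, vol.~58, pp.~85--146, 2005.

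\bibitem{San} M.~Santilli, ``Distance functions with dense singular sets,'' \emph{Comm. Partial Differential Equations}, vol.~46, 2021.

\bibitem{Zam} T.~Zamfirescu, ``Many endpoints and few interior points of geodesics,'' \emph{Invent. Math.}, vol.~69, pp.~253--257, 1982.

\bibitem{GV} M.~Gee and A.~Vladimirsky, ``Optimal path-planning with random breakdowns,'' \emph{IEEE Control Systems Letters}, vol.~6, pp.~1658--1663, 2021.

\bibitem{EL} H.~Engler and S.~M. Lenhart, ``Viscosity solutions for weakly coupled systems of Hamilton--Jacobi equations,'' \emph{Proc. London Math. Soc.}, vol.~63, pp.~212--240, 1991.

\bibitem{IK} H.~Ishii and S.~Koike, ``Viscosity solutions for monotone systems of second-order elliptic PDEs,'' \emph{Comm. Partial Differential Equations}, vol.~16, pp.~1095--1128, 1991.

\bibitem{CL} F.~Camilli and P.~Loreti, ``Comparison results for a class of weakly coupled systems of eikonal equations,'' \emph{Hokkaido Math. J.}, vol.~37, pp.~349--362, 2008.

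\bibitem{CLLN} F.~Camilli, O.~Ley, P.~Loreti, and V.~D. Nguyen, ``Large time behavior of weakly coupled systems of first-order Hamilton--Jacobi equations,'' \emph{NoDEA}, vol.~19, pp.~719--749, 2012.

\bibitem{DZ} A.~Davini and M.~Zavidovique, ``Aubry sets for weakly coupled systems of Hamilton--Jacobi equations,'' \emph{SIAM J. Math. Anal.}, vol.~46, pp.~3361--3389, 2014.

\bibitem{CCZ} M.~T. Chiri, K.~D. Czuprynski, and L.~T. Zikatanov, ``Weakly coupled systems of eikonal equations in path-planning problems,'' arXiv:2310.02966, 2023.

\bibitem{HCCZ} E.~R. Hammett, M.~T. Chiri, K.~D. Czuprynski, and L.~T. Zikatanov, ``Solution of a system of Hamilton--Jacobi equations on a network,'' arXiv:2610.14271, 2026.

\bibitem{JWY} L.~Jin, L.~Wang, and J.~Yan, ``A representation formula of viscosity solutions to weakly coupled systems of Hamilton--Jacobi equations with applications to regularizing effect,'' arXiv:1707.02716, 2017.

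\bibitem{Han} N.~Hanges, ``Parametrices and propagation of singularities for operators with non-involutive characteristics,'' \emph{Indiana Univ. Math. J.}, vol.~28, pp.~87--97, 1979.

\bibitem{KR} I.~Kamotski and M.~Ruzhansky, ``Regularity properties, representation of solutions, and spectral asymptotics of systems with multiplicities,'' \emph{Comm. Partial Differential Equations}, vol.~32, pp.~1--35, 2007.

\bibitem{Hut} J.~E. Hutchinson, ``Fractals and self similarity,'' \emph{Indiana Univ. Math. J.}, vol.~30, pp.~713--747, 1981.

\bibitem{BD} C.~Bonatti and L.~J. D\'iaz, ``Persistent nonhyperbolic transitive diffeomorphisms,'' \emph{Ann. of Math.}, vol.~143, pp.~357--396, 1996.

\bibitem{Daf} C.~M. Dafermos, ``Generalized characteristics and the structure of solutions of hyperbolic conservation laws,'' \emph{Indiana Univ. Math. J.}, vol.~26, pp.~1097--1119, 1977.

\bibitem{CS} P.~Cannarsa and C.~Sinestrari, \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.

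\bibitem{AD} L.~Ambrosio and C.~De Lellis, ``A note on admissible solutions of 1D scalar conservation laws and 2D Hamilton--Jacobi equations,'' \emph{J. Hyperbolic Differ. Equ.}, vol.~1, pp.~813--826, 2004.

\bibitem{BC} S.~Bianchini and L.~Caravenna, ``SBV regularity for genuinely nonlinear, strictly hyperbolic systems of conservation laws in one space dimension,'' \emph{Comm. Math. Phys.}, vol.~313, pp.~1--33, 2012.

\bibitem{AFP} L.~Ambrosio, N.~Fusco, and D.~Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.

\bibitem{Lions} P.-L. Lions, \emph{Generalized Solutions of Hamilton--Jacobi Equations}. Pitman, 1982.

\bibitem{Fil} A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\end{thebibliography}

\end{document}
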